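# Operator Learning for Elliptic PDEs Has Effective Dimension log log N

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the curse of dimensionality can be lessened when the coefficient-to-solution map of a scalar elliptic equation is learned with no assumption on the input distribution. The equation is discretized on an arbitrary weighted mesh with $N$ edges. Its constitutive law is unknown, nonlinear and position dependent, with contrast $\kappa$. For $(\log N)^{\omega(1)}\le n\le \exp((\log N)^{o(1)})$, the minimax squared energy error from $n$ samples is
$$n^{-(2+o(1))/d_N},\qquad d_N=\log\log N\Big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
The rate is attained from noisy data when the mesh is known. With exact pressure and flux data, it is attained by every interpolant in a class of deep networks that uses no knowledge of the mesh. The lower bound holds already for the five-point scheme in two dimensions. The main tool is a new inequality of John–Nirenberg type for electrical flows on arbitrary graphs.

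## 1 Introduction

Operator learning replaces repeated solves of a partial differential equation (PDE) by a map fitted to examples. After discretization this is a regression problem in $N$ variables, where $N$ is the resolution. General estimates for Lipschitz maps then decay like $n^{-2/(2+N)}$ in the sample size $n$ [4, 12]. This curse of dimensionality (CoD) cannot be avoided for general Lipschitz operators [11, 13].

Faster rates need more structure. Holomorphic operators admit algebraic rates under decay conditions on the input coordinates [1, 9]. The linear source-to-solution map of an elliptic equation can be recovered from few suitably drawn sources [2]. Semilinear parabolic equations have been studied through their composition structure [16, 19]. See [3] for a survey.

Our starting point is the work of Chen, Wang and Yang [4]. They attribute the lessened CoD to *low complexity*: many PDE operators alternate linear maps with pointwise functions of a few variables. Their discussion points to a logarithmic dependence on the resolution, although their bounds contain powers of it. For the parametric elliptic equation, they assume instead that the coefficients lie on a low-dimensional manifold. This leaves the following question.

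*With no manifold, smoothness or decay assumption on the coefficients, how does the number of samples needed for an elliptic equation grow with the resolution?*

The answer depends on how far the energy of a solution can move when the coefficient changes. On regular domains this is controlled by Meyers' higher integrability theorem [14], whose constants degenerate with the geometry. On general graphs the closest result is the localization theorem of Schild, Rao and Srivastava [17], made tight by Gurel-Gurevich, Nachmias and Sachdeva [8]. It says that the entrywise absolute value of the projection onto gradients has norm $O(\log N)$. We show that $\log N$ can be replaced by $\sqrt{\log N}$ once a small remainder is allowed. This square root gives the exact exponent.

### 1.1 Our contributions

- We find the minimax rate, including the leading constant in its exponent (Theorem 1). For a fixed error $\varepsilon$, the sample complexity is $(\log N)^{k(\varepsilon)+O(1)}$. Here $k(\varepsilon)$ is the classical iteration count of the conjugate gradient method at condition number $\kappa$. Thus the CoD is lessened from dimension $N$ to dimension $\log\log N$, and no further.
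- We prove that on every mesh, all solutions of contrast $\kappa$ lie close to one coordinate box of polylogarithmic size (Theorems 2 and 3). The power of $\log N$ is optimal.
- We give two optimal estimators built from low-complexity networks (Theorems 4 and 5). We also show that low complexity alone does not explain the result: with a general orthogonal linear layer, order $N$ samples are necessary.

### 1.2 Organization

Section 2 gives the setting and the main results. Section 3 applies them to specific equations, and Section 4 discusses their limitations. The proofs are in the Appendix.

## 2 Problem setup and main results

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. Absolute values, products and inequalities of vectors are entrywise, and $|M|$ is the entrywise absolute value of a matrix $M$. For $w\ge0$ let $[w]=\{x:|x|\le w\}$, so that $\operatorname{dist}(x,[w])=\|(|x|-w)_+\|$. The letter $C$ denotes an absolute constant unless a dependence is indicated. We assume $N\ge16$ and $n\ge2$. Given $\kappa>1$, put
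$$K=\sqrt\kappa,\qquad \rho=\frac{K-1}{K+1},\qquad \Delta=K-K^{-1}\le 4K\rho .$$

### 2.1 Operator learning and loss functions

A *mesh* is a finite connected graph $(V,E)$ with at most $N$ oriented edges $e=(e^-,e^+)$, weights $c_e>0$, a nonempty boundary $\partial V\subset V$, and Dirichlet data $f$ on $\partial V$. The weights describe the geometry and the background medium, and their ratios are unrestricted. Define
$$(Du)_e=\sqrt{c_e}\,\big(u(e^+)-u(e^-)\big),\qquad \mathcal H=\{Du:\ u=0\text{ on }\partial V\}.$$
Let $g=Du_0$, where $u_0$ is the harmonic extension of $f$. Thus $g\perp\mathcal H$.

**Assumption 1 (Normalized energy).** $\|g\|\le1$.

**Assumption 2 (Constitutive law).** Each edge carries a function $\varphi_e:[0,1]\times\mathbb R\to\mathbb R$ with $\varphi_e(a,0)=0$ such that, for a fixed $\Lambda\ge2$,
$$K^{-1}\le\frac{\varphi_e(a,s)-\varphi_e(a,s')}{s-s'}\le K,\qquad |\varphi_e(a,s)-\varphi_e(a',s)|\le\Lambda\Delta\,|s|\,|a-a'|.$$

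For an input $a\in[0,1]^E$, write $\varphi(a,v)=(\varphi_e(a_e,v_e))_e$. The target operator is $\Phi(a)=v$, where $v=Du$ solves the discrete elliptic equation
$$v\in g+\mathcal H,\qquad \varphi(a,v)\perp\mathcal H. \tag{1}$$
The solution is the unique minimizer over $g+\mathcal H$ of the strongly convex energy $\sum_e\int_0^{v_e}\varphi_e(a_e,s)\,ds$. Darcy's law is the case $\varphi_e(a,s)=A_e(a)s$.

**Assumption 3 (Data).** The inputs $a_1,\dots,a_n$ are i.i.d. from an arbitrary probability measure $\gamma$ on $[0,1]^E$. The noise vectors $\xi_i$ are i.i.d. and independent of the inputs, with $\mathbb E\xi_i=0$ and $\mathbb E\|\xi_i\|^2\le\sigma^2$.

We consider two observation models. In both, $K$ and $\Lambda$ are known, while $\varphi$ and $\gamma$ are unknown.

- **Model I.** The mesh is known, and one observes $a_i$ and $\Phi(a_i)+\xi_i$.
- **Model II.** Only the index set $E$ is known. The connectivity, weights and boundary data are not. One observes $a_i$ and the exact pressure drops $p=v/\sqrt c$ and fluxes $j=\sqrt c\,\varphi(a_i,v)$ of $v=\Phi(a_i)$. The estimator predicts pressure drops $\hat p(a)$, and we set $\hat\Phi=\sqrt c\,\hat p$.

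The generalization error is measured in the energy norm:
$$\mathcal E_{gen}(\hat\Phi)=\mathbb E_{\rm data}\,\mathbb E_{a\sim\gamma}\|\hat\Phi(a)-\Phi(a)\|^2 .$$
Let $\mathcal R_{\rm I}(n,N)$ and $\mathcal R_{\rm II}(n,N)$ be the minimax errors. The infimum is over estimators in the given model. The supremum is over all meshes, laws and distributions that satisfy Assumptions 1–3.

**Low-complexity form.** Let $\Pi$ be the orthogonal projection onto $\mathcal H$, and let $S=2\Pi-I$. Define $r_e$ by
$$r_e\big(a,s+\varphi_e(a,s)\big)=s-\varphi_e(a,s).$$
Then $r_e(a,\cdot)$ is $\rho$-Lipschitz and vanishes at $0$. Equation (1) gives $Sv=v-2g$ and $S\varphi=-\varphi$. Hence $z=v+\varphi(a,v)$ satisfies
$$z=2g+S\,r(a,z),\qquad v=\tfrac12\big(z+r(a,z)\big),\qquad \varphi(a,v)=\tfrac12\big(z-r(a,z)\big). \tag{2}$$
This is the Eyre–Milton form of the equation [7]. Iterating it $L$ times gives error $O(\rho^L)$. The iteration is a deep network of the type in [4, Assumption 7], with tied weights and with the input fed to every layer.

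### 2.2 Main results

**Theorem 1.** *Fix $\kappa>1$, $\Lambda\ge2$ and $\sigma\ge0$. Put $d_N=\log\log N/\log(1/\rho)$ and let $N\to\infty$.*

*(i) If $\log n/\log\log N\to\infty$ and $\log\log n/\log\log N\to0$, then*
$$\mathcal R_{\rm I}(n,N)=n^{-(2+o(1))/d_N},\qquad \mathcal R_{\rm II}(n,N)=n^{-(2+o(1))/d_N}.$$

*(ii) If $n=\lfloor(\log N)^\alpha\rfloor$, where $\alpha>0$ is not an integer, then*
$$\tfrac1{18}\,\rho^{2\lceil\alpha\rceil+2}\le\liminf\mathcal R_{\rm I}\le\limsup\mathcal R_{\rm I}\le C\kappa^3\rho^{2\lceil\alpha\rceil+2}.$$

**Remark 1.** In (i), $d_N$ takes the place of $2+N$ in the general Lipschitz rate. At small contrast, (ii) shows that the learning curve is a staircase. The error drops by a factor of order $\rho^2$ whenever $n$ passes an integer power of $\log N$.

Theorem 1 follows from the nonasymptotic results below.

#### A common envelope for all solutions

**Theorem 2.** *For every mesh and every $w\in\mathbb R_+^E$, there is $W\in\mathbb R_+^E$ with $\|W\|\le C\sqrt{\log N}\,\|w\|$ such that*
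$$\operatorname{dist}\big(\Pi F,[t^{3/2}W]\big)\le e^{-t}\|w\|\qquad\text{for all }F\in[w]\text{ and }t\ge1 .$$

The smallest box that contains $\Pi F$ for every $F\in[w]$ has corner $|\Pi|w$. Its norm can be of order $\log N\,\|w\|$ [8], so the remainder cannot be dropped.

Call $v\in g+\mathcal H$ *admissible* if $Av\perp\mathcal H$ for some $A\in[K^{-1},K]^E$. Every solution of (1) is admissible: take $A_e=\varphi_e(a_e,v_e)/v_e$ where $v_e\ne0$. Admissible fields satisfy $\|v\|^2\le K\langle Av,v\rangle\le K\langle Ag,g\rangle\le K^2$.

**Theorem 3.** *For every mesh satisfying Assumption 1 and every integer $k\ge0$, there is $W\in\mathbb R^E_+$ such that, for all admissible $v$,*
$$\|W\|^2\le B_k:=9\big(C_\kappa(k+1)^6\log N\,(\log\log N)^3\big)^k,\qquad \operatorname{dist}(v,[W])\le\eta_k:=4K\rho^{k+1}.$$

#### Estimates with a known mesh

Divide $[0,1]$ into $q$ equal bins, and let $\ell(a)$ be the bin containing $a$. A function $\theta:E\times\{1,\dots,q\}\times\mathbb R\to[K^{-1},K]$ defines the law
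$$\varphi^\theta_e(a,s)=\int_0^s\theta(e,\ell(a),s')\,ds'$$
and a solution operator $\Phi_\theta$. Let $\chi(s;x)$ equal $1$ if $0<s\le x$, $-1$ if $x\le s<0$, and $0$ otherwise.

Start from $\theta_1\equiv1$. At step $i$, compute $\hat v_i=\Phi_{\theta_i}(a_i)$ and set
$$G_i(e,l,s)=\mathbf 1_{\{\ell(a_{i,e})=l\}}\,\chi(s;\hat v_{i,e})\,\big(\Phi(a_i)+\xi_i-\hat v_i\big)_e,$$
$$\theta_{i+1}=\operatorname{clip}_{[K^{-1},K]}\Big(\theta_i-\Delta\,G_i\Big/\big(\textstyle\sum_{i'\le i}G_{i'}^2\big)^{1/2}\Big), \tag{3}$$
with $0/0=0$. This combines the residual update of GLM-tron [10] with the step sizes of AdaGrad [6]. Each learned function $\varphi_e^{\theta_i}(a,\cdot)$ is piecewise linear, so it is a shallow ReLU network.

**Theorem 4.** *Suppose Assumptions 1–3 hold. In Model I, the estimator $\hat\Phi=\frac1n\sum_{i=1}^n\Phi_{\theta_i}$ satisfies, for every $k\ge0$,*
$$\mathcal E_{gen}(\hat\Phi)\le C\kappa^3\Big(\rho^{2k+4}+\frac{qB_k}{n}+\frac{\Lambda^2}{q^2}+\sigma\sqrt{\frac{q\log n}{n}}\Big).$$

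#### Estimates with an unknown mesh

In Model II the linear layer is learned too. Let $\hat E$ be the set of edges on which some observed pressure drop is nonzero. A network in $\mathcal F_{\rm NN}$ consists of the following objects, all indexed by $\hat E$: weights $\hat c>0$, a law $\hat\varphi$ satisfying Assumption 2, a vector $\hat g$ and a matrix $\hat S$, with
$$\|\hat g\|\le1,\qquad\|\hat S\|\le1,\qquad\big\||\hat S|\big\|\le40\log N .$$
The matrix $\hat S$ need not come from a graph. The network computes the fixed point $\hat z=2\hat g+\hat S\hat r(a,\hat z)$, where $\hat r$ is obtained from $\hat\varphi$ as above. It predicts
$$\hat p=\frac{\hat z+\hat r(a,\hat z)}{2\sqrt{\hat c}},\qquad \hat j=\frac{\sqrt{\hat c}}2\big(\hat z-\hat r(a,\hat z)\big)$$
on $\hat E$, and zero elsewhere.

**Theorem 5.** *Suppose Assumptions 1–3 hold. In Model II, some network in $\mathcal F_{\rm NN}$ fits the training data exactly. Every measurable choice of such a network satisfies, for every $k\ge0$,*
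$$\mathcal E_{gen}(\hat\Phi)\le C_{\kappa,\Lambda}\Big(\rho^{2k+2}+(\log N)^{5/2}\sqrt{B_k/n}\Big).$$

#### Lower bound and discretization invariance

**Theorem 6.** *Let $1\le k\le h$ and $n\le\frac12\binom hk$. There are a planar mesh with $5^h$ edges, unit weights and $\|g\|=1$, and an input distribution $\gamma$, with the following property. Every estimator has*
$$\mathcal E_{gen}\ge\rho^{2k+2}/18$$
*for some Darcy law satisfying Assumption 2. This holds even if the estimator knows the mesh and $\gamma$, and observes exact pressures and fluxes.*

**Remark 2.** Taking $k=1$ and $h=2n$ shows that no error bound can tend to zero uniformly in the mesh. For fixed small $\varepsilon$ and $N\to\infty$, Theorems 4–6 show that the sample size needed for $\mathcal E_{gen}\le\varepsilon^2$ is, in both models,
$$(\log N)^{k(\varepsilon)+O_{\kappa,\Lambda}(1)},\qquad k(\varepsilon)=\frac{\log(1/\varepsilon)}{\log(1/\rho)}. \tag{4}$$
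They also show that the exponent $1/2$ of $\log N$ in Theorem 2 cannot be lowered.

## 3 Explicit complexity bounds for elliptic operator learning

### 3.1 Parametric elliptic equation

Consider
$$-\operatorname{div}\big(c(x)A(x,a(x))\nabla u\big)=0\ \text{ in }[0,1]^d,\qquad u=f\ \text{ on the boundary}.$$
The background $c>0$ is arbitrary. The function $A$ takes values in $[K^{-1},K]$ and is Lipschitz in its second argument only. After rescaling, the example in [4, Section 3.5] has $d=2$, $c\equiv1$ and $A$ affine in $a$.

The finite difference scheme with spacing $1/r$ has the form (1), with $c_e=r^{2-d}c(x_e)$ and $\log N=O(d\log r)$. For data of unit energy, (4) shows that
$$n=(d\log r)^{k(\varepsilon)+O(1)}$$
samples suffice for every input distribution. This is polynomial in the spatial dimension.

The same bound holds on perforated domains and for nonlinear fluxes that act separately on each partial derivative. It also covers zero-order terms satisfying Assumption 2, which are represented by joining each node to a new boundary vertex. For nonlinear laws, the planar grid is already a worst case.

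**Proposition 1.** *Theorem 6 holds for the five-point scheme on a square grid of side $O(5^h)$, with Dirichlet data on the whole boundary, a suitable background $c>0$, laws satisfying Assumption 2, and $18$ replaced by $20$. Hence Theorem 1(i) is unchanged if only these grids are allowed.*

### 3.2 Low complexity alone is not sufficient

Let $N=2m$, where $m$ is a power of two. Let $U$ be the Walsh–Hadamard matrix, with columns $\psi_i/\sqrt m$ for $0\le i<m$ and $\psi_0\equiv1$. Let $e_i$ be the coordinate vectors. In (2), take
$$S(x,y)=(Uy,Ux),\qquad g=(\psi_0/\sqrt m,-e_0)/\sqrt2,\qquad r(a,z)=bz .$$
For the input numbered $i\in\{1,\dots,m-1\}$, let $b=(\rho\psi_i,\theta)$. Here $\theta_0=0$, and the other entries $\theta_i\in\{0,\rho\}$ are unknown. Substitution shows that
$$z=\sqrt2\,\Big(\frac{\psi_0+\rho\theta_i\psi_i}{\sqrt m},\ (\rho^2\theta_i-1)e_0+\rho e_i\Big).$$
Each sample reveals only one $\theta_i$, and changing $\theta_i$ moves the corresponding output by at least $(1-\rho)\rho^2/\sqrt2$. For uniform $i$, a small constant error therefore requires order $N$ samples. This operator has the same composition structure and contraction factor as (2). The polylogarithmic bound uses the fact that $S$ comes from a scalar diffusion.

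## 4 Limitations and discussions

Theorem 1 describes the worst geometry, in the regime where the resolution is much larger than the sample size. The lower bound uses a hierarchical mesh or a background of high contrast. On a uniform grid with constant background, Meyers-type estimates give smaller envelopes, and faster rates are to be expected. We do not determine the leading constant when $\log n$ is a fixed power of $\log N$.

The results concern scalar equations with two-point fluxes and the energy norm. Theorem 5 needs exact data, and we do not claim that its interpolant can be found efficiently. We also do not analyze least squares over the unstructured ReLU classes of [4]. It remains open whether the same exponent can be reached when the mesh is unknown and only noisy pressures are observed.

## A Appendix

### A.1 Proofs of the envelope theorems

**Proof of Theorem 2.** We factor $\Pi=RR^*$ through a Riesz transform $R$ adapted to $w$. The factor $R^*$ loses nothing in $N$, and the factor $R$ loses $\sqrt{\log N}$. Step 1 uses the obstacle argument of [15], which was applied to graphs in [20]. Step 2 is a Poisson-semigroup version of the entropy approach to localization [8]. Step 3 uses the Bellman function method, as in [5].

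*Setup.* Normalize $\|w\|=1$ and identify all vertices of $\partial V$. This gives a connected multigraph on a set $X$ with $|X|\le N+1$, and $\mathcal H$ is the range of $D$ on $\mathbb R^X$. For $G\in\mathbb R^E$ put
$$\Sigma_G(x)=\sum_eG_e^2\big(\mathbf 1_{\{e^+=x\}}+\mathbf 1_{\{e^-=x\}}\big).$$
Give $X$ the measure $m=\Sigma_w+1/|X|$, which has total mass $3$. Norms and adjoints on $X$ refer to $L^2(m)$. Set
$$L=D^*D,\qquad T=L^{1/2},\qquad Q_y=e^{-yT},\qquad R=DT^+,$$
where $T^+$ is the pseudoinverse. Then $\|R\|\le1$, $RT=D$ and $RR^*=\Pi$.

By subordination, $Q_y$ is an average of the heat operators $e^{-tL}$. It is therefore a symmetric Markov operator, and its kernel $Q^x_y=Q_y(\mathbf 1_x/m(x))$ is strictly positive for $y>0$. It follows that $T1=0$ and that the off-diagonal entries of $T$ are nonpositive. We write $\iint$ for integration over $X\times(0,\infty)$ against $y\,dm(x)\,dy$.

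We use the following identity twice. Let $\mathbf U=Q_y\mathbf u$ be vector valued. Let $\mathcal B$ be convex and $C^2$ on a convex set containing the values of $\mathbf U$ for $y>0$, and continuous on its closure. Put $J(y)=\int\mathcal B(\mathbf U)\,dm$. Since $\partial_y^2\mathbf U=L\mathbf U$,
$$J''=\int\nabla^2\mathcal B(\mathbf U)[\partial_y\mathbf U,\partial_y\mathbf U]\,dm+\big\langle D(\nabla\mathcal B(\mathbf U)),D\mathbf U\big\rangle. \tag{5}$$
Both terms are nonnegative by convexity. Thus $J$ is convex with a finite limit at infinity, and
$$\int_0^\infty yJ''\,dy=J(0)-J(\infty). \tag{6}$$

*Step 1: exponential integrability of $R^*F$.* Let $O\subset X$ have mass $\mu>0$, and let $\lambda>\mu/3$. The functional $\frac12\langle u,Tu\rangle+\langle\lambda-\mathbf 1_O,u\rangle$ is coercive on $\{u\ge0\}$. Indeed, $T$ is positive definite on functions of mean zero, and $\int(\lambda-\mathbf 1_O)\,dm>0$.

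Let $u$ be a minimizer, $\Omega=\{u>0\}$ and $\beta=\mathbf 1_O-Tu$. The optimality conditions give $\beta\le\lambda$, with equality on $\Omega$. Outside $\Omega$ we have $Tu\le0$, so $\beta\ge0$ everywhere. Since $\int\beta\,dm=\mu$, we obtain $m(\Omega)\le\mu/\lambda$ and $\|\beta\|^2\le\lambda\mu$.

Now $R\mathbf 1_O=R\beta+Du$, and $Du$ vanishes on edges that do not meet $\Omega$. Hence
$$\sum_{e:\,|(R\mathbf 1_O)_e|>\lambda w_e}w_e^2\le m(\Omega)+\frac{\|R\beta\|^2}{\lambda^2}\le\frac{2\mu}\lambda .$$
For every $\lambda>0$, the left side is also at most $\min(1,\mu/\lambda^2)$. Integrating over $(0,\mu/3)$, $(\mu/3,1)$ and $(1,\infty)$ gives
$$\sum_ew_e|(R\mathbf 1_O)_e|\le2\mu\big(1+\log(3/\mu)\big).$$
For $F\in[w]$, apply this to $O=\{\pm R^*F>t\}$. Since $t\mu\le|\langle F,R\mathbf 1_O\rangle|$, we get $\mu\le3e^{1-t/2}$. Therefore
$$\big\|(|R^*F|-t)_+\big\|\le Ce^{-t/4}. \tag{7}$$

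*Step 2: the envelope.* Define
$$I_e(x,y)=\frac{(DQ^x_y)_e^2}{Q^x_y(e^+)+Q^x_y(e^-)},\qquad \nu_e=\iint I_e .$$
Apply (5) and (6) with $\mathcal B(s)=s\log s$ and $\mathbf U=Q^x_y$. The inequality $(s-s')(\log s-\log s')\ge(s-s')^2/(s+s')$ gives $J''\ge\sum_eI_e(x,y)$. Also $J(0)=\log(1/m(x))\le\log|X|$ and $J(\infty)=-\log3$. Integrating in $x$ yields
$$\nu(E)\le3\log(3N+3). \tag{8}$$

*Step 3: a weighted square function estimate.* Let $H:X\to[-1,1]$, $\|G\|=1$ and $\tau\ge2$. Put $U=Q_yH$ and $Z=Q_y(\Sigma_G/m)$, so that $\int Z\,dm=2$. Let $\psi(s)=s\tau/(s+\tau)$. We claim that
$$\iint\psi(Z)(\partial_yU)^2\le C\log\tau. \tag{9}$$
Set
$$\Theta(s)=-s\log(1+\tau/s)-\tau\log(1+s/\tau)\le0,\qquad \mathcal B(u,s)=u^2\psi(s)+5\Theta(s).$$
Direct computation gives $\Theta''=\tau/(s(s+\tau))$, $\psi'^2/\psi\le\Theta''$ and $|\psi''|\le\Theta''/2$. For $|u|\le1$ and $s>0$, the Hessian of $\mathcal B$ in the direction $(\dot u,\dot s)$ is therefore
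$$2\psi\dot u^2+4u\psi'\dot u\dot s+(u^2\psi''+5\Theta'')\dot s^2\ \ge\ \psi\dot u^2+\Big(5\Theta''-|\psi''|-\frac{4\psi'^2}{\psi}\Big)\dot s^2\ \ge\ \psi\dot u^2 .$$
Apply (5) and (6) to $\mathbf U=(U,Z)$. We have $J(0)\le2$ and $J(\infty)\ge15\,\Theta(2/3)\ge-C\log\tau$. This proves (9).

*Step 4: the bound for $R$.* Suppose in addition that $G$ is supported on $E'\subset E$. Put $Y=Q_yD^*G$. Then
$$Y(x,y)=\sum_eG_e(DQ^x_y)_e,\qquad Z(x,y)=\sum_eG_e^2\big(Q^x_y(e^+)+Q^x_y(e^-)\big),$$
so $Y^2\le Z\sum_{e\in E'}I_e$ by Cauchy–Schwarz. The spectral theorem gives
$$\iint Y^2=\tfrac14\|R^*G\|^2\le\tfrac14,\qquad\langle RH,G\rangle=-4\iint Y\,\partial_yU. \tag{10}$$
Since $1/\psi(Z)=1/Z+1/\tau$, it follows that $\iint Y^2/\psi(Z)\le\nu(E')+1/\tau$. Combine this with (9) by Cauchy–Schwarz and take the supremum over $G$:
$$\|\mathbf 1_{E'}RH\|^2\le C_1\log\tau\,\big(\nu(E')+1/\tau\big).$$
Choose $E'=\{e:(RH)_e^2>2C_1\nu_e\log\tau\}$. The first term on the right is then at most half of the left side. Hence
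$$\operatorname{dist}\Big(RH,\big[\sqrt{2C_1\nu\log\tau}\,\big]\Big)^2\le\frac{2C_1\log\tau}{\tau}. \tag{11}$$

*Step 5: conclusion.* By (7), we can write $R^*F=tH+H'$ with $|H|\le1$ and $\|H'\|\le Ce^{-t/4}$. Taking $\tau=e^t$ in (11) gives
$$\operatorname{dist}\Big(\Pi F,\big[t^{3/2}\sqrt{2C_1\nu}\,\big]\Big)\le C_2e^{-t/4}\qquad(t\ge1),$$
where we may assume $C_2\ge1$. Replace $t$ by $C_3t$, with $C_3=4(1+\log C_2)$. By (8), the theorem holds with $W=(2C_1C_3^3\nu)^{1/2}$. ∎

We also need the localization bound of [8], which follows from (8). Polarizing the first identity in (10) gives $\Pi_{ee'}=4\iint(DQ^x_y)_e(DQ^x_y)_{e'}$. Since $\Sigma_w\le m$, Cauchy–Schwarz gives $\big(\sum_ew_e|(DQ^x_y)_e|\big)^2\le\sum_eI_e$. Thus $\langle w,|\Pi|w\rangle\le4\nu(E)$ for each unit vector $w\ge0$, and
$$\big\||S|\big\|\le1+24\log(3N+3)\le40\log N. \tag{12}$$

**Proof of Theorem 3.** Let $v$ be admissible, with coefficient $A$. Put $z=(1+A)v$ and $b=\rho^{-1}(1-A)/(1+A)$, so that $|b|\le1$. As in (2), $z=2g+\rho S(bz)$. Hence
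$$z=2\sum_{j\ge0}\rho^jz_j,\qquad z_0=g,\qquad z_{j+1}=S(bz_j),\qquad\|z_j\|\le1 .$$

Fix $t\ge1$. Let $w_0=|g|$ and $w_{j+1}=w_j+2t^{3/2}W_j$, where $W_j$ is given by Theorem 2 for $w_j$. These vectors do not depend on $A$. They satisfy $\|w_j\|\le P^j$, where $P=Ct^{3/2}\sqrt{\log N}\ge3$.

Put $\delta_j=\operatorname{dist}(z_j,[w_j])$, so that $\delta_0=0$. Multiplication by $b$ is a contraction that maps $[w_j]$ into itself, and $S$ is an isometry. Theorem 2 therefore gives $\delta_{j+1}\le\delta_j+2e^{-t}P^j$, and so $\delta_j\le e^{-t}P^j$.

Choose $t=C'_\kappa(k+1)^2\log\log N$, with $C'_\kappa$ large enough that $t\ge k\log(P/\rho)$. Then $\delta_j\le\rho^k$ for $j\le k$. The vector $W=2\sum_{j\le k}\rho^jw_j$ satisfies $\|W\|^2\le9P^{2k}\le B_k$, and
$$\operatorname{dist}(z,[W])\le2\sum_{j=1}^k\rho^{j+k}+2\sum_{j>k}\rho^j\le\frac{4\rho^{k+1}}{1-\rho}\le\eta_k .$$
Since $|v|\le|z|$, the same bound holds for $v$. ∎

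### A.2 Proofs of the upper bounds

**Proof of Theorem 4.** Let $\theta^*(e,l,s)=\partial_s\varphi_e(\bar a_l,s)$, where $\bar a_l$ is the midpoint of bin $l$. Then $|\varphi_e^{\theta^*}(a,s)-\varphi_e(a,s)|\le\Lambda\Delta|s|/q$. Put
$$d_i=\Phi(a_i)-\hat v_i\in\mathcal H,\qquad \mathcal L=\frac1n\sum_i\mathbb E\|d_i\|^2 .$$
Since $\theta_i$ is independent of $a_i$, Jensen's inequality gives $\mathcal E_{gen}(\hat\Phi)\le\mathcal L$. Each $\hat v_i$ is admissible, so $\|\hat v_i\|\le K$.

*Reduction to a regret bound.* Both $\varphi(a_i,\Phi(a_i))$ and $\varphi^{\theta_i}(a_i,\hat v_i)$ are orthogonal to $\mathcal H$. By strong monotonicity,
$$K^{-1}\|d_i\|^2\le\big\langle(\varphi^{\theta_i}-\varphi)(a_i,\hat v_i),d_i\big\rangle\le\big\langle(\varphi^{\theta_i}-\varphi^{\theta^*})(a_i,\hat v_i),d_i\big\rangle+\frac{\Lambda\Delta K}q\|d_i\| .$$
In the last inner product, replace $d_i$ by $d_i+\xi_i$. This preserves its expectation and turns it into $\sum_{e,l}\int(\theta_i-\theta^*)G_i\,ds$.

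Fix $(e,l,s)$ and let $\Gamma_i=(\sum_{i'\le i}G_{i'}^2)^{1/2}$. The update (3) gives
$$(\theta_i-\theta^*)G_i\le\frac{\Gamma_i}{2\Delta}\big[(\theta_i-\theta^*)^2-(\theta_{i+1}-\theta^*)^2\big]+\frac{\Delta G_i^2}{2\Gamma_i}.$$
Summation by parts, $|\theta_i-\theta^*|\le\Delta$ and $\sum_iG_i^2/\Gamma_i\le2\Gamma_n$ bound the sum over $i$ by $\frac32\Delta\Gamma_n$.

Let $\mathcal I_{e,l}=\{i:\ell(a_{i,e})=l\}$. For a sequence of vectors $x=(x_i)$, define the seminorm
$$\mathcal N(x)=\sum_{e,l}\int\Big(\sum_{i\in\mathcal I_{e,l}}\chi(s;\hat v_{i,e})^2x_{i,e}^2\Big)^{1/2}ds .$$
We have shown that
$$K^{-1}\mathcal L\le\frac{3\Delta}{2n}\,\mathbb E\big[\mathcal N(d)+\mathcal N(\xi)\big]+\frac{\Lambda\Delta K}q\sqrt{\mathcal L}. \tag{13}$$

*The error term.* Let $V_{e,l}=\max_{i\in\mathcal I_{e,l}}|\hat v_{i,e}|$, with value $0$ for an empty bin. The integrand vanishes for $|s|>V_{e,l}$. By Theorem 3,
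$$\sum_{e,l}V_{e,l}^2\le2q\|W\|^2+2\sum_i\operatorname{dist}(\hat v_i,[W])^2\le2qB_k+2n\eta_k^2 .$$
Cauchy–Schwarz then gives
$$\tfrac1n\mathbb E\,\mathcal N(d)\le C\big(qB_k/n+\eta_k^2\big)^{1/2}\sqrt{\mathcal L}.$$

*The noise term.* Split each integral at $|s|=V_{e,l}/n$. Since $\sum V_{e,l}^2\le nK^2$, the inner parts contribute at most $2K\sigma$ in expectation. On an outer part, Cauchy–Schwarz with weight $|s|$ gives the bound
$$\Big(\log n\sum_{i\in\mathcal I_{e,l}}\hat v_{i,e}^2\xi_{i,e}^2\Big)^{1/2}.$$
Since $\xi_i$ is independent of $\hat v_i$, the expected sum of these bounds is at most
$$\sqrt{q\log n}\,\sum_e(\mathbb E\xi_{1,e}^2)^{1/2}\Big(\sum_i\mathbb E\hat v_{i,e}^2\Big)^{1/2}\le K\sigma\sqrt{qn\log n}.$$

Now (13) has the form $\mathcal L\le x\sqrt{\mathcal L}+y$, which implies $\mathcal L\le x^2+2y$. Thus
$$\mathcal L\le C\Big(K^2\Delta^2\big(qB_k/n+\eta_k^2\big)+K^4\Lambda^2\Delta^2q^{-2}+K^2\Delta\sigma\sqrt{q\log n/n}\Big).$$
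Substituting $\Delta\le4K\rho$ and the value of $\eta_k$ finishes the proof. ∎

**Proof of Theorem 5.** In this proof, constants may depend on $\kappa$ and $\Lambda$. The training fields vanish outside $\hat E$. By (2) and (12), the restriction of $(c,\varphi,g,S)$ to $\hat E$ is therefore an interpolant in $\mathcal F_{\rm NN}$.

Take any interpolant and put $\lambda=\sqrt{\hat c/c}$. For $e\in\hat E$, some observed ratio $j_e/p_e$ lies in both $[c_e/K,c_eK]$ and $[\hat c_e/K,\hat c_eK]$. Hence $K^{-1}\le\lambda\le K$. The law $\tilde\varphi_e(a,s)=\lambda_e\hat\varphi_e(a,\lambda_es)$ agrees with $\varphi_e$ at every training pair. The error is always bounded by a constant, so we may assume $n\ge B_k$.

*Stability.* For a test input $a$ with $v=\Phi(a)$, define on $\hat E$
$$z^\pm=\lambda v\pm\varphi(a,v)/\lambda,\qquad \epsilon_1=z^+-2\hat g-\hat Sz^-,\qquad \epsilon_2=z^--\hat r(a,z^+).$$
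The definition of $\hat r$ gives $|\epsilon_2|\le2K|(\varphi-\tilde\varphi)(a,v)|$. Since the network iteration is a $\rho$-contraction, $\|z^+-\hat z\|\le(\|\epsilon_1\|+\|\epsilon_2\|)/(1-\rho)$. As $\lambda v=(z^++z^-)/2$, we obtain
$$\|\hat\Phi(a)-v\|\le C\|\epsilon_1\|+C\big\|\mathbf 1_{\hat E}(\varphi-\tilde\varphi)(a,v)\big\|+\|\mathbf 1_{E\setminus\hat E}\,v\|. \tag{14}$$

*The linear layer.* Write $\epsilon_1=Mx$, where $x=(v,\varphi(a,v),1)$. The matrix $M$ depends on the training data. After padding with zero rows, it lies in the fixed class
$$\mathcal M=\big\{M:\ \|M\|\le C,\ \big\||M|\big\|\le C\log N\big\}.$$
Interpolation gives $Mx_i=0$ for all training vectors $x_i$.

Let $\bar W=(W,KW,1)$, with $W$ from Theorem 3, and let $x'$ be the projection of $x$ onto $[\bar W]$. Then $\|x'\|\le C$ and $\|x-x'\|\le C\eta_k$. In particular, $\|Mx_i'\|\le C\eta_k$.

Let $\varsigma_i$ be independent random signs and put $s_\beta=(\sum_ix_{i\beta}'^2)^{1/2}$. Conditionally on the data, the sub-Gaussian maximal inequality gives
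$$\mathbb E_\varsigma\max_{\alpha,\beta}\frac{|\sum_i\varsigma_ix'_{i\alpha}x'_{i\beta}|}{\bar W_\alpha s_\beta}\le C\sqrt{\log N}.$$
For $M\in\mathcal M$ we also have $\langle\bar W,|M^\top M|s\rangle\le C(\log N)^2\sqrt{B_kn}$. By symmetrization,
$$\mathbb E\sup_{M\in\mathcal M}\Big(\mathbb E_a\|Mx'\|^2-\frac1n\sum_i\|Mx_i'\|^2\Big)\le C(\log N)^{5/2}\sqrt{B_k/n}.$$
Therefore $\mathbb E\|\epsilon_1\|^2\le C\eta_k^2+C(\log N)^{5/2}\sqrt{B_k/n}$.

*The pointwise layer.* Partition $[0,1]\times(\mathbb R\setminus\{0\})$ into cells, using $q$ equal bins in the first variable and the intervals $\pm\big((1+1/q)^l,(1+1/q)^{l+1}\big]$, $l\in\mathbb Z$, in the second. Call $e$ *covered* if $(a_e,v_e)$ shares a cell with a training pair $(a_{i,e},v_{i,e})$.

A covered edge lies in $\hat E$, and Assumption 2 gives $|(\varphi_e-\tilde\varphi_e)(a_e,v_e)|\le C|v_e|/q$ there. On every other edge of $\hat E$, this difference is at most $C|v_e|$.

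Treat the test sample as sample number $0$. By exchangeability,
$$\mathbb E\sum_{e\text{ not covered}}v_e^2=\frac1{n+1}\,\mathbb E\sum_e\sum_{i=0}^nv_{i,e}^2\,\mathbf 1\{(a_{i,e},v_{i,e})\text{ is alone in its cell}\}.$$
The terms with $|v_{i,e}|>2W_e$ contribute at most $4\eta_k^2$. For each $e$, the remaining terms come from distinct cells, so a geometric series bounds their sum by $Cq^2W_e^2$.

The last two terms of (14) thus have mean square at most $C(q^{-2}+\eta_k^2+q^2B_k/n)$. Take $q=\lceil(n/B_k)^{1/4}\rceil$. ∎

### A.3 Proofs of the lower bounds and of Theorem 1

**Proof of Theorem 6.** We use the classical hierarchical Wheatstone lattice. Start from one edge. Repeat the following $h$ times: replace every edge $(s,t)$ by four *arms* $(s,x),(x,t),(s,y),(y,t)$, labelled $1,2,3,4$, and a *bridge* $(x,y)$, labelled $0$.

The edges are then words $\omega\in\{0,\dots,4\}^h$. The edges with a given prefix form a two-terminal subnetwork, which we call a *block*. Take $c\equiv1$ and impose a unit voltage between the two original vertices. A block with equal edge conductances has that same effective conductance, so $\|g\|=1$.

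Let $Z(\omega)$ be the set of positions at which $\omega$ has a zero. For each $J\subset\{1,\dots,h\}$ with $|J|=k$, put $E_J=\{\omega:Z(\omega)=J\}$.

*Inputs.* Set $a^J_\omega=\frac12$ if $J\subset Z(\omega)$. Otherwise let $l$ be the first element of $J$ with $\omega_l\ne0$. Set $a^J_\omega=1$ if $\omega_l\in\{1,4\}$, and $a^J_\omega=0$ if $\omega_l\in\{2,3\}$. Let $\gamma$ be uniform on these $\binom hk$ inputs.

*Laws.* Choose $\theta_J\in\{1,K\}$ independently and uniformly. Set $\varphi_e(0,s)=s/K$ and $\varphi_e(1,s)=Ks$. Set $\varphi_e(\frac12,s)=\theta_Js$ on $E_J$, and $\varphi_e(\frac12,s)=s$ on edges that lie in no $E_J$. Interpolate piecewise linearly in $a$. Assumption 2 holds with $\Lambda=2$.

*The input $a^J$ reveals only $\theta_J$.* The value $a^J_\omega$ depends only on the letters at positions in $J$, and the law on $\omega$ depends only on $Z(\omega)$. At a level $l\notin J$, the four arms of every block are therefore identical. Each arm takes half the voltage of the block, and the bridge takes none. Hence $v_\omega=0$ unless $Z(\omega)\subset J$. In particular, the field vanishes on $E_{J'}$ for all $J'\ne J$, so the pressures and fluxes depend on $\theta$ only through $\theta_J$.

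*The effect of $\theta_J$.* Call a block *active* if its prefix has length $l$ and zero set $J\cap\{1,\dots,l\}$. The active blocks at level $l$ are identical. Let $\mathsf c_l$ be their effective conductance, so that $\mathsf c_h=\theta_J$.

If $l\notin J$, then $\mathsf c_{l-1}=\mathsf c_l$. If $l\in J$, the arms have conductances $K,K^{-1},K^{-1},K$ and the bridge has conductance $\mathsf c_l$. By Kirchhoff's law, the bridge receives the fraction $\beta(\mathsf c_l)$ of the voltage, where
$$\beta(\mathsf c)=\frac{K-K^{-1}}{K+K^{-1}+2\mathsf c},\qquad\text{and}\qquad \mathsf c_{l-1}=\frac{K+K^{-1}-\Delta\,\beta(\mathsf c_l)}2 .$$
The function $\beta$ is decreasing, with $\beta(1)=\rho$. The map $\mathsf c_l\mapsto\mathsf c_{l-1}$ is increasing and fixes $1$.

The set $E_J$ has $4^{h-k}$ edges, each with voltage $2^{k-h}\prod_{l\in J}\beta(\mathsf c_l)$. So $\|\mathbf 1_{E_J}v\|$ equals $\rho^k$ when $\theta_J=1$, and it is at most $\rho^{k-1}\beta(K)$ when $\theta_J=K$. The two outputs are therefore at distance at least
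$$\rho^{k-1}\big(\rho-\beta(K)\big)=\rho^k\,\frac{2(K-1)}{3K+K^{-1}}\ge\tfrac23\rho^{k+1}. \tag{15}$$

*Conclusion.* The test index $J$ is absent from the training set with probability at least $1-n/\binom hk\ge\frac12$. On this event, $\theta_J$ is independent of the data. By (15), the conditional squared error is then at least $\frac14(\frac23\rho^{k+1})^2$. The error averaged over $\theta$ is thus at least $\rho^{2k+2}/18$. ∎

**Proof of Proposition 1.** First change the law on $E_J$ to
$$\varphi_e(\tfrac12,s)=s+(\theta_J-1)\operatorname{sgn}(s)\,(|s|-s_0)_+ .$$
The symmetry argument above did not use linearity, so the field for $a^J$ still vanishes on $E_{J'}$ for $J'\ne J$. By strong monotonicity, the solutions depend continuously on $s_0$. Fix $s_0>0$ so small that the two outputs remain at distance at least $0.99\cdot\frac23\rho^{k+1}$.

The lattice is a planar acyclic graph with one source and one sink, both on the outer face. Such a graph has a visibility representation on an integer grid of side linear in its size [18]. In this representation:

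- vertices are disjoint horizontal segments, with the source lowest and the sink highest;
- edges are vertical segments with disjoint interiors, each meeting only the horizontal segments of its two endpoints.

Place the drawing in a square grid, with the source on the bottom side, the sink on the top side, and an empty column at the left and at the right.

On each vertical segment, give one grid edge the weight $1$, together with the input and law of the corresponding lattice edge. Give all other grid edges of the drawing the weight $1/\delta$, and all remaining edges the weight $\delta$. These additional edges carry the law $\varphi_e(a,s)=s$ and the input $0$. Let $f=1$ on the source segment and $f=0$ on the rest of the boundary.

Let $\delta\to0$. Extend a lattice solution to be constant on each cluster of edges of weight $1/\delta$, and zero off the drawing. This shows that the minimal energy on the grid is at most the lattice energy plus $O(\delta)$. The grid potential therefore oscillates by $O(\sqrt\delta)$ on each cluster, and each of its limit points minimizes the lattice energy. Hence the grid field converges to the lattice field extended by zero. Likewise $\|g\|\to1$, so we may rescale $f$ to make $\|g\|=1$.

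There are finitely many pairs $(J,\theta)$. For small $\delta$, all their fields satisfy $|v_e|<s_0$ on $E_{J'}$ for $J'\ne J$, and the separation is at least $0.95\cdot\frac23\rho^{k+1}$. The laws do not depend on $\theta$ where $|s|<s_0$, so $a^J$ again reveals only $\theta_J$. The previous argument gives the constant $0.95^2/18>1/20$. The logarithm of the number of grid edges is $O(h)$, so the proof of Theorem 1(i) below applies to these grids. ∎

**Proof of Theorem 1.** (i) Put $x=\log n/\log\log N$. Then $x\to\infty$, $\log x=o(\log\log N)$ and $\rho^{2x}=n^{-2/d_N}$. Fix $0<\delta<1$.

For the upper bounds, take $k=\lfloor(1-\delta)x\rfloor$ and $q=\lceil n^{\delta/2}\rceil$. Then $B_k=n^{1-\delta+o(1)}$ and $\log N=n^{o(1)}$. In Theorems 4 and 5, every term after the first is at most a fixed negative power of $n$. These terms are negligible because $d_N\to\infty$. Both minimax errors are therefore at most $n^{-(2-2\delta+o(1))/d_N}$.

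For the lower bounds, take $h=\lfloor\log_5N\rfloor$ and $k=\lceil(1+\delta)x\rceil$. For large $N$,
$$\binom hk\ge(h/k)^k=n^{1+\delta-o(1)}\ge2n .$$
Theorem 6 applies to both models and gives the lower bound $n^{-(2+2\delta+o(1))/d_N}$. Letting $\delta\to0$ proves (i).

(ii) Apply Theorem 4 with $k=\lfloor\alpha\rfloor$ and $q=\lceil\log\log N\rceil$. All terms but the first tend to zero, and $2k+4=2\lceil\alpha\rceil+2$. For the lower bound, apply Theorem 6 with $h=\lfloor\log_5N\rfloor$ and $k=\lceil\alpha\rceil$, for which $\binom hk/n\to\infty$. ∎
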